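\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\jump}{\mathcal{V}}

\title{Bandit Submodular Minimization:\\ The Minimax Regret is $\tTheta(n^{7/6}\sqrt{T})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of online submodular minimization with
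bandit feedback, up to logarithmic factors. For a ground set of size $n$
and $T \ge n^3$ rounds against an adaptive adversary, the expected regret
relative to a fixed set is $\tTheta(n^{7/6}\sqrt{T})$. The best previous
bounds were $\Omega(n\sqrt{T})$ and $\tO(n^{3/2}\sqrt{T})$. The problem is
therefore strictly harder than bandit linear optimization and strictly
easier than bandit convex optimization. Our upper bound is
information-theoretic and does not come with an efficient algorithm. Its
main ingredient is an inequality for pairs of submodular functions, which
we prove by reading the level sets of a Gibbs sample as a Markov chain. The
lower bound needs only graph cut functions and affine terms.
\end{abstract}

\section{Introduction}

Bandit submodular minimization is a repeated game between a randomized
player and an adversary, played over the subsets of $[n]=\{1,\ldots,n\}$.
In each of $T$ rounds, the adversary selects a function
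$f_t : 2^{[n]} \to [0,1]$ that is \emph{submodular}, meaning that
$f_t(A\cup B)+f_t(A\cap B)\le f_t(A)+f_t(B)$ for all $A,B$. At the same
time the player selects a set $X_t \subseteq [n]$. She then pays
$f_t(X_t)$, and this number is her only feedback. The adversary may be
\emph{adaptive}: the choice of $f_t$ can be random and can depend on
$X_1,\ldots,X_{t-1}$. The player's \emph{regret} is
\begin{equation}\label{eq:regret}
  \max_{y\subseteq[n]} ~ \E\left[\sum_{t=1}^T f_t(X_t)-\sum_{t=1}^T f_t(y)\right].
\end{equation}
This quantity is also called the pseudo-regret. When the losses are fixed
in advance it is the ordinary expected regret against the best set in
hindsight. The \emph{minimax regret} is the smallest value of
\eqref{eq:regret} that a player can guarantee against every adversary.

The game was introduced by \citet{HK12}, who proved a regret bound of
$O(nT^{2/3})$ and asked whether the rate $\sqrt{T}$ is attainable; see
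\citet{FBS26} for recent algorithms with $T^{2/3}$ regret. The
$\sqrt{T}$ bounds that we are aware of all come from bandit convex
optimization. The Lov\'asz extension of a submodular function is convex,
and one value of the function gives an unbiased estimate of one value of
the extension, so regret bounds for convex losses carry over
\citep[see][]{Lat26}. In this way, \citet{BE16} and \citet{BLE17} give
$\tO(\mathrm{poly}(n)\sqrt{T})$, \citet{Lat20} gives
$\tO(n^{5/2}\sqrt{T})$, and \citet{BJLR26} give the best current bound of
$\tO(n^{3/2}\sqrt{T})$. No bound for general convex losses can go below
$n^{4/3}\sqrt{T}$ \citep{RH26}. For submodular losses, the best known
lower bound is $\Omega(n\sqrt{T})$, which already holds for linear losses
\citep{DHK07,Ito19}. It was thus unknown whether submodular losses behave
like linear ones, like convex ones, or like neither.

We close the gap, and find that both of the previous bounds can be improved.

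\begin{theorem}[main result]\label{thm:main}
Let $n,T\ge2$.
\begin{enumerate}[label=(\roman*),nosep]
\item Some randomized player has regret
$O\big(n^{7/6}\sqrt{T}\log^{7/4}(nT)\big)$ against every adversary.
\item If $T\ge n^3$, then every player has regret $\Omega(n^{7/6}\sqrt{T})$
against some adversary. This holds even if each loss must be the sum of an
affine function and the cut function of a weighted undirected graph.
\end{enumerate}
\end{theorem}

The upper bound also improves on the best known result for losses that are
fixed in advance. The lower bound uses adaptivity, so in that restricted
setting the exponent of $n$ is only located between $1$ and $7/6$.

To prove the upper bound we follow the scheme of \citet{BDKP15}. Minimax
duality replaces the adversary by a known prior, and the regret of each
round is then charged to the information gained on that round, as in
\citet{RV16}. What is needed is a ``local-to-global'' statement: if a
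submodular function $F$ lies far below a reference function $G$ at a single
unknown set, then $F$ and $G$ must differ on sets that are cheap to explore.
We prove such a statement in a form that separates two kinds of
difference. The first is linear in the unknown set, so observing it moves
the posterior marginals of the comparator. The second is a quadratic
remainder, and we charge it to the entropy of the comparator.

The exponent $7/6$ comes from balancing the two. We sort the elements
roughly by their posterior marginals and cut them into blocks of size $m$.
In the ratio of squared regret to information, the linear part contributes
$n^2/m$ and the remainder contributes $n\sqrt{m}$. With $m=n^{2/3}$ the
ratio is $n^{4/3}$. The total information is $\tO(n)$, so the regret is
about $\sqrt{n^{4/3}\cdot n\cdot T}$. The adversary in the lower bound uses
blocks of the same size, and hides a cut of weight zero in each of them.

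Section~\ref{sec:bayes} sets up the Bayesian game and our two measures of
information. Section~\ref{sec:l2g} proves the inequality for submodular
functions, and Section~\ref{sec:algo} uses it to analyze a Bayesian
algorithm. Section~\ref{sec:lower} contains the lower bound, and
Section~\ref{sec:conc} lists some questions that remain.

\section{Reduction to a Bayesian Game}\label{sec:bayes}

We identify sets with their indicator vectors, write $|x|$ for the
Euclidean norm of a vector, and put $x(S)=\sum_{i\in S}x_i$. The letters
$c,C$ denote positive absolute constants, and $a\lesssim b$ means
$a\le Cb$. We assume that $n$ exceeds a large absolute constant. For the
upper bound this can be arranged by adding elements that the losses ignore.
For the lower bound, the case of bounded $n$ follows from the
$\Omega(\sqrt{T})$ bound for two-armed bandits \citep{ACFS02}. We set
\[
  \ell=\log(nT),\qquad \eps=(nT)^{-4}.
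\]

Our player will use less than the full feedback. After playing $X_t$ she
draws a bit $O_t$ with mean $f_t(X_t)$, and she remembers only the bit. In
the \emph{Bayesian game}, a comparator $Y\subseteq[n]$ and an adversary are
drawn jointly from a prior that the player knows. Her \emph{Bayesian
regret} is $\E[\sum_t (f_t(X_t)-f_t(Y))]$. The next statement is the
reduction of \citet{BDKP15}, in a version for adaptive adversaries. It is
proved in Appendix~\ref{sec:app-minimax}.

\begin{theorem}\label{thm:minimax}
Suppose that for every finitely supported prior, some player who observes
only the bits $O_t$ has Bayesian regret at most $R$. Then the minimax
regret is at most $R$.
\end{theorem}

\subsection{Two Measures of Information}

It is convenient to add two elements to the ground set. Let
$\Omega=[n]\cup\{\top,\bot\}$, and regard $Y$ as a vector in
$\{0,1\}^\Omega$ with $Y_\top=1$ and $Y_\bot=0$.Let $\E_t$ denote expectation given $X_1,O_1,\ldots,X_{t-1},O_{t-1}$. We
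define the posterior marginals and the expected loss by $p=\E_t[Y]$ and
$\bar f=\E_t[f_t]$, and for each $y$ of positive posterior probability we
let
\[
  e_y=\bar f-\E_t[f_t\mid Y=y].
\]
These objects depend on $t$, but we suppress the index. For a set $S$, put
$\delta(S)=\E_t[e_Y(S)\,Y]\in\reals^\Omega$ and
\begin{equation}\label{eq:vw}
  v(S)=\E_t\big[e_Y(S)^2\big],\qquad
  w(S)=\frac1n\sum_{\{i,j\}\subseteq\Omega}
  \frac{(\delta_i(S)-\delta_j(S))^2}{|p_i-p_j|+\eps+|\delta_i(S)-\delta_j(S)|}.
\end{equation}
The first quantity is the variance used by \citet{RV16}. The second is
particular to our problem. Playing $S$ moves the vector $p$ along the
direction $\delta(S)$, and $w(S)$ is large when this movement separates
marginals that were nearly tied. Both quantities have a total budget that
is nearly linear in $n$.

\begin{lemma}\label{lem:budget}
For every prior and every player,
$\E\big[\sum_{t=1}^T \big(v(X_t)+w(X_t)\big)\big]\lesssim n\ell$.
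\end{lemma}

The proof, in Appendix~\ref{sec:app-budget}, tracks a convex function of the
posterior. Replacing entropy by a general convex potential is an idea of
\citet{LS19}. Our potential applies a function resembling the hypentropy of
\citet{GHS20} to all of the differences $p_i-p_j$.

\section{Exploiting Submodularity: A Local-to-Global Inequality}\label{sec:l2g}

In this section $V$ is a finite set with $|V|\le m$. We call
$h:2^V\to\reals$ \emph{normalized} if $h(\emptyset)=h(V)=0$. For
$x\in\reals^V$ let $L_\theta=L_\theta(x)=\{i:x_i>\theta\}$, and define the
Lov\'asz extension of a normalized $h$ by
\[
  \hat h(x)=\int_{-\infty}^{\infty}h(L_\theta(x))\,d\theta .
\]
A \emph{base} of $h$ is a vector $g$ with $g(V)=0$ and $g(S)\le h(S)$ for
all $S$. If $h$ is submodular, then $\hat h(x)$ is the maximum of
$\ip{g}{x}$ over all bases $g$ \citep{Edm70,Lov83}. In particular $\hat h$ is
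convex, and its slopes in the direction of a set $y$ lie between
$-h(V\setminus y)$ and $h(y)$.

Fix a normalized submodular function $G\ge0$. Its \emph{Gibbs measure} is
the distribution on $\reals^V$ with density proportional to
\[
  \exp\big(-\hat G(x)-\tfrac12|x|^2\big).
\]
Throughout the section $x$ has this distribution. We write $\bar x=\E x$ and
$R=\max_ix_i-\min_ix_i$, and we measure normalized functions by
\[
  \norm{h}^2=\E\int_{-\infty}^\infty h(L_\theta)^2\,d\theta .
\]
The integrand vanishes outside an interval of length $R$. The following
properties are verified in Appendix~\ref{sec:app-gibbs}.

\begin{lemma}\label{lem:gibbs}
The Gibbs measure satisfies:
\begin{enumerate}[label=(\roman*),nosep]
\item $\E\hat G(x)+\E|x|^2\le m$ and $\sum_i\E\exp(x_i^2/4)\le\sqrt2\,m$;
\item $\E\exp\ip{x-\bar x}{z}\le\exp(|z|^2/2)$ for all $z\in\reals^V$;
\item the component of $x$ along the all-ones vector has mean zero and is
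independent of the orthogonal component;
\item $(L_\theta)_{\theta\in\reals}$ is a Markov process.
\end{enumerate}
\end{lemma}

The process $L_\theta$ jumps at most $m$ times. This limits how much any
prediction based on $L_\theta$ can change at the jumps. For a
square-integrable $\Psi=\Psi(x)$, let $W(\theta,S)=\E[\Psi\mid L_\theta=S]$.
This is continuous in $\theta$, because $x$ has a positive density. Define
\[
  \jump(\Psi)=\E\sum_{i\in V}\big|W(x_i,L_{x_i}\cup\{i\})-W(x_i,L_{x_i})\big| .
\]
The functional $\jump$ is a seminorm that vanishes on constants. To bound it
we use the entropy method of \citet{Ney13} for the variation of a
martingale, once forward and once backward in time, in the manner of
\citet{LZ88}.

\begin{lemma}\label{lem:jump}
If $\Psi>0$ and $\Lambda=\log\big(\E\Psi^2/(\E\Psi)^2\big)$, then
$\jump(\Psi)\lesssim(\sqrt{m\Lambda}+\Lambda)\,\E\Psi$.
\end{lemma}

\begin{proof}
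Take a finite grid $\theta_0>\theta_1>\cdots$, and write $S_k=L_{\theta_k}$,
$\chi_k=\ind{S_k\ne S_{k-1}}$ and $P_k=\E[\Psi\mid S_0,\ldots,S_k]$. Note
that $\sum_k\chi_k\le m$. We have
$a\log(a/b)-a+b\ge(a-b)^2/(2\max\{a,b\})$ for $a,b>0$. Summing this along
the martingale $P_k$ and applying Jensen's inequality,
\[
  \sum_k\E\frac{(P_k-P_{k-1})^2}{\max\{P_k,P_{k-1}\}}
  \le2\,\E\Big[\Psi\log\frac{\Psi}{\E\Psi}\Big]\le2\Lambda\,\E\Psi .
\]
Let $A=\sum_k\E[\chi_k|P_k-P_{k-1}|]$. Since $\E[\chi_kP_k]=\E[\chi_k\Psi]$, we
have $\sum_k\E[\chi_k\max\{P_k,P_{k-1}\}]\le m\,\E\Psi+A$. By
Cauchy--Schwarz, $A^2\le2\Lambda\,\E\Psi\,(m\,\E\Psi+A)$, and so
$A\lesssim(\sqrt{m\Lambda}+\Lambda)\,\E\Psi$.

The Markov property gives
\[
  \E[P_k-P_{k-1}\mid S_{k-1},S_k]=\E[\Psi\mid S_{k-1},S_k]-\E[\Psi\mid S_{k-1}].
\]
Hence
$\sum_k\E\big[\chi_k\big|\E[\Psi\mid S_{k-1},S_k]-\E[\Psi\mid S_{k-1}]\big|\big]\le A$.
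The reversed chain gives an estimate of the same order with
$\E[\Psi\mid S_k]$ in place of $\E[\Psi\mid S_{k-1}]$. Adding the two,
\[
  \E\sum_k\chi_k\big|W(\theta_k,S_k)-W(\theta_{k-1},S_{k-1})\big|
  \lesssim(\sqrt{m\Lambda}+\Lambda)\,\E\Psi .
\]
Now let the grid become dense in $\reals$. For every $x$ with distinct
coordinates, the sum on the left converges to the sum in the definition of
$\jump(\Psi)$. Fatou's lemma finishes the proof.
\end{proof}

We turn to the main inequality. Let $F$ be a second normalized submodular
function, and let $y$ be a set. If $x$ were drawn from the Gibbs measure of
$F$, integration by parts would show that $\E\ip{x}{y}$ is minus the average
slope of $\hat F$ in the direction $y$, and hence $-F(y)\le\E\ip{x}{y}$. The
lemma says that we may replace the right-hand side by its first-order
expansion around $G$, at a price that is quadratic in $G-F$. No smallness of
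$G-F$ is assumed.

\begin{lemma}[Local-to-global inequality]\label{lem:l2g}
Let $N\ge\max\{m,2\}$, and let $F,G$ be normalized submodular functions with
$0\le G\le N$ and $|F|\le N$. Put $e=G-F$. Then for every $y\subseteq V$,
\[
  -F(y)\le\ip{\bar x}{y}+\E\big[\hat e(x)\ip{x-\bar x}{y}\big]
  +C\sqrt m\,\log N\,\norm{e}^2+\frac CN .
\]
\end{lemma}

\begin{proof}
Let $D$ denote the right derivative in the direction $y$, and set
\[
  U=\ip{x-\bar x}{y},\qquad H=D\hat G(x)-F(y),\qquad a=\E H .
\]
We have $|H|\le2N$. By convexity $H$ is nondecreasing in the direction $y$,
and $D\hat F\le F(y)$ implies $H\le D\hat e$.

Suppose that $\psi$ is locally Lipschitz on lines parallel to $y$, and that
$\psi$ and $D\psi$ grow at most polynomially. Integration by parts gives
$\E[D\psi]=\E[\psi\,(D\hat G+\ip{x}{y})]$. The choice $\psi=1$ shows that
$a=-\ip{\bar x}{y}-F(y)$, and therefore
\begin{equation}\label{eq:ibp}
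  \E[D\psi]=\E[\psi\,(H-a+U)] .
\end{equation}
Our task is to bound $a-\E[\hat eU]$.

Let $K=10\sqrt{m\log N}$ and $\sigma^2=\E[\hat e^2]$. By
Lemma~\ref{lem:gibbs}(ii), $\E U^2\le m$ and $\Pr(|U|>K)\le2N^{-50}$. By
Lemma~\ref{lem:gibbs}(i), $\Pr(R>40\sqrt{\log N})\le2N^{-50}$ and
$\E R^8\lesssim\log^4N$. We also have $|\hat e|\le2NR$ and
$\hat e^2\le R\int e(L_\theta)^2d\theta$. Applying H\"older's inequality on
the two unlikely events, we obtain
\begin{equation}\label{eq:trunc}
\begin{gathered}
  \sigma^2\lesssim\sqrt{\log N}\,\norm{e}^2+N^{-10},\\
  \E\big[(1+\hat e^2)\,|U|\,\ind{|U|>K}\big]\lesssim N^{-10}.
\end{gathered}
\end{equation}
In particular, an error of order $K\sigma^2$ is acceptable.

\paragraph{Step 1:}
We dispose of the case $a<-K$. Here
$\E[\hat eU]\ge-K\sigma\ge-K-K\sigma^2>a-K\sigma^2$, which is enough. From
now on $a\ge-K$.

\paragraph{Step 2:}
Let $\tau=\E[H\,\ind{H>K}]$. We show that
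\begin{equation}\label{eq:tail}
  \tau\lesssim\sqrt m\,\log N\,\norm{e}^2+N^{-8}.
\end{equation}
Let $\omega_0=\ind{H>K}$. With $\eta=N^{-10}$, smooth this indicator by setting
$\omega(x)=\eta^{-1}\int_0^\eta\omega_0(x-sy)\,ds$. Since $\omega_0$ is
nondecreasing in the direction $y$,
\[
  \omega_0(x-\eta y)\le\omega(x)\le\omega_0(x),\qquad
  D\omega(x)=\frac{\omega_0(x)-\omega_0(x-\eta y)}{\eta}\in[0,\eta^{-1}]
  \quad\text{a.e.}
\]
Together with \eqref{eq:ibp}, this gives
$\E[\omega_0-\omega]\le\eta\,\E[D\omega]\le5N\eta$. Define
$\Psi=\omega\,(H-a+U)-D\omega$. Applying \eqref{eq:ibp} to a product
$\omega\psi$ shows that $\E[\omega\,D\psi]=\E[\Psi\psi]$. Consequently,
\begin{equation}\label{eq:tail1}
  \tau-10N^{-8}\le\E[\omega H]\le\E[\omega\,D\hat e]=\E[\Psi\hat e].
\end{equation}

Let $W(\theta,S)=\E[\Psi\mid L_\theta=S]$, and consider the Lipschitz function
$Q(x)=\int_{-\Theta}^{\Theta}W(\theta,L_\theta(x))\,d\theta$. Almost
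everywhere, $\partial Q/\partial x_i$ equals
$W(x_i,L_{x_i}\cup\{i\})-W(x_i,L_{x_i})$ if $|x_i|<\Theta$ and equals zero
otherwise. Thus
\[
  \int_{-\Theta}^{\Theta}\E\big[W(\theta,L_\theta)^2\big]d\theta
  =\E[\Psi Q]=\E[\omega\,DQ]\le\jump(\Psi).
\]
Letting $\Theta\to\infty$ and using Cauchy--Schwarz,
\begin{equation}\label{eq:tail2}
  \E[\Psi\hat e]=\int\E\big[W(\theta,L_\theta)\,e(L_\theta)\big]d\theta
  \le\norm{e}\sqrt{\jump(\Psi)} .
\end{equation}

Next we bound the size of $\Psi$. Clearly $K\,\E\omega_0\le\tau$. Also
$|a|\,\E\omega_0\le\tau$: for $a\le0$ this holds because $|a|\le K$, and for
$a>0$ it holds because $H$ and $\ind{H>K}$ have nonnegative covariance. As
$D\omega\ge0$, \eqref{eq:ibp} and \eqref{eq:trunc} yield
\[
  \E|\Psi|\le2\,\E\big[\omega\,|H-a+U|\big]\lesssim\tau+N^{-8}.
\]
Moreover $\E\Psi^2\lesssim N^{20}$. We apply Lemma~\ref{lem:jump} to the two
functions $\max\{\pm\Psi,0\}+N^{-8}$, for which $\Lambda\lesssim\log N$, and
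find that $\jump(\Psi)\lesssim\sqrt m\log N\,(\tau+N^{-8})$. Inserting this
in \eqref{eq:tail1} and \eqref{eq:tail2} and solving for $\tau$ proves
\eqref{eq:tail}.

\paragraph{Step 3:}
We finish by showing that $a-\E[\hat eU]\lesssim K\sigma^2+\tau+N^{-8}$. If
$\sigma>\frac14$, this follows from $a\le K+\tau$ and
$|\E[\hat eU]|\le K\sigma$. Otherwise, take $\psi=\exp(\min\{\hat e,1\})$.
Almost everywhere, $D\psi=\psi\ind{\hat e<1}D\hat e\ge\psi\ind{\hat e<1}H$. By
\eqref{eq:ibp} and Markov's inequality,
\[
  a\,\E\psi\le\E[\psi U]+\E\big[\psi H\ind{\hat e\ge1}\big]
  \le\E[\psi U]+3(K\sigma^2+\tau).
\]
Since $|\psi-1-\hat e|\le\hat e^2$ and $\E U=0$, \eqref{eq:trunc} gives
$\E[\psi U]\le\E[\hat eU]+K\sigma^2+CN^{-10}$. The same pointwise bound gives
$|\E\psi-1|\le2\sigma\le\frac12$. Dividing by $\E\psi$ at most doubles the
error terms, and it changes the term $\E[\hat eU]$ by at most
$4\sigma|\E[\hat eU]|\le4K\sigma^2$.
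\end{proof}

\section{Algorithm for Bayesian Submodular Bandits}\label{sec:algo}

The algorithm appears in Figure~\ref{fig:algo}. It is a form of
information-directed sampling \citep{RV18}. On each round it randomizes
between the set of smallest expected loss and the set that offers the most
information per unit of regret.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Input:} the prior.

\smallskip
\textbf{For} $t=1,\ldots,T$:
\begin{enumerate}[nosep]
\item Compute $\bar f$, and the functions $v,w$ of \eqref{eq:vw}.
\item Let $S^0$ minimize $\bar f$. Put $G=\bar f-\bar f(S^0)$ and
$r=\bar f(S^0)-\E_t[f_t(Y)]$.
\item If $r<1/T$, set $X_t=S^0$. Otherwise let $S^1$ attain the maximum in
\[
  \kappa=\max_{S\subseteq[n]}\frac{v(S)+w(S)}{G(S)+r},
\]
and set $X_t=S^1$ with probability $r/(G(S^1)+r)$ and $X_t=S^0$ with the
remaining probability.
\item Play $X_t$, draw the bit $O_t$, and update the posterior.
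\end{enumerate}
\end{minipage}}
\caption{A player with Bayesian regret $\tO(n^{7/6}\sqrt T)$.}\label{fig:algo}
\end{figure}

\begin{theorem}\label{thm:algo}
Under any finitely supported prior, the algorithm of Figure~\ref{fig:algo}
has Bayesian regret $O(n^{7/6}\ell^{7/4}\sqrt T)$.
\end{theorem}

Together with Theorem~\ref{thm:minimax}, this proves
Theorem~\ref{thm:main}(i).

\begin{proof}
We claim that on each round with $r\ge1/T$,
\begin{equation}\label{eq:goal}
  r\lesssim n^{4/3}\ell^{5/2}\kappa .
\end{equation}
On such a round the conditional expected regret is at most $2r$, and
$\E_t[v(X_t)+w(X_t)]\ge r\kappa$. The remaining rounds contribute at most $1$
in total. So, by \eqref{eq:goal}, Cauchy--Schwarz and Lemma~\ref{lem:budget},
the Bayesian regret is at most $1+C\sqrt{n^{4/3}\ell^{5/2}\cdot T\cdot n\ell}$,
as required. For the rest of the proof we fix a round with $r\ge1/T$, and
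write $\E_Y$ for expectation over the posterior of $Y$.

The functions $F_y=G-e_y$ are submodular, and each takes values in an
interval of length one inside $[-1,1]$. They satisfy $\E_YF_Y=G$ and
$\E_YF_Y(Y)=-r$. To normalize them, we extend each $h\in\{G\}\cup\{F_y\}$ to
the ground set $\Omega$. For $S'\subseteq\Omega$, with $S=S'\cap[n]$,
$s_1=\ind{\top\in S'}$ and $s_0=\ind{\bot\in S'}$, the extension takes the
value
\[
  s_1(1-s_0)\,h(S)+(1-s_1)(|S|+s_0)+s_0(n-|S|).
\]
All mixed second differences of this expression are nonpositive, so it is
submodular. It vanishes on $\emptyset$ and $\Omega$, and it equals $h(S)$ on
$S\cup\{\top\}$. We keep the names $G$, $F_y$ and $e_y=G-F_y$ for the
extensions, and define $v,\delta,w$ from them as before. Then
$0\le G\le n+1$, $|e_y|\le1$ and $\E_YF_Y(Y)=-r$. Unless $s_1=1$ and $s_0=0$
we have $e_y(S')=0$. Hence, for every $S\subseteq\Omega$,
\begin{equation}\label{eq:kappa}
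  v(S)+w(S)\le\kappa\min\{G(S)+r,\,2\}.
\end{equation}

Let $m=\lceil n^{2/3}\rceil$. The first step is to cut $\Omega$ into blocks
of size at most $m$. In the next lemma, $M_b$ is the cost of exploring block
$b$, and $\lambda_b$ bounds the spread of the marginals in it. The lemma says
that a block can be expensive only if its marginals are nearly tied.

\begin{lemma}\label{lem:blocks}
There are a base $g$ of $G$, a partition of $\Omega$ into nonempty blocks
$V_1,\ldots,V_B$, and numbers $\lambda_1,\ldots,\lambda_B$ with the following
properties. Write $A_b=V_1\cup\cdots\cup V_b$, $A_0=\emptyset$, and
\[
  Z=r+\ip{g}{p},\qquad M_b=r+G(A_{b-1})+\sum_{i\in V_b}|g_i|,\qquad
  d_b=\eps+\max_{i\in V_b,\,j\in V_{b+1}}|p_i-p_j| .
\]
\begin{enumerate}[label=(\roman*),nosep]
\item $B\lesssim n\ell/m$, and for all $b$ we have $|V_b|\le m$ and $g(A_b)=G(A_b)$.
\item Each $V_b$ lies in a set $V_b^+\subseteq\Omega$ of size at least $m$ such that
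$|p_i-p_j|+\eps\le\lambda_b$ for all $i,j\in V_b^+$.
\item $Z\ge r/2$, \ $\sum_b\lambda_bM_b\le50Z$, \ and \
$\sum_{b<B}d_b\,(G(A_b)+r)\lesssim Z$.
\end{enumerate}
\end{lemma}

This lemma and the three that follow are proved in
Section~\ref{sec:remaining}. We now localize our functions to the blocks.
For $S\subseteq V_b$, define
\begin{align*}
  G_b(S)&=G(A_{b-1}\cup S)-g(A_{b-1}\cup S),\\
  e_{y,b}(S)&=e_y(A_{b-1}\cup S)-\Big(1-\frac{|S|}{|V_b|}\Big)e_y(A_{b-1})
     -\frac{|S|}{|V_b|}\,e_y(A_b),
\end{align*}
and let $F_{y,b}=G_b-e_{y,b}$. Up to affine terms, $G_b$ and $F_{y,b}$ are
restrictions of $G$ and $F_y$, so they are submodular. They are normalized on
$V_b$, and $G_b\ge0$. Submodularity lets us split the regret into
contributions of the blocks and of the boundaries between them.

\begin{lemma}\label{lem:split}
We have $Z\le Z_{\mathrm{in}}+Z_{\mathrm{bd}}$, where
\[
  Z_{\mathrm{in}}=-\sum_{b=1}^B\E_YF_{Y,b}(Y\cap V_b),\qquad
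  Z_{\mathrm{bd}}=\sum_{b=1}^{B-1}\max_{i\in V_b,\,j\in V_{b+1}}
     |\delta_i(A_b)-\delta_j(A_b)| .
\]
\end{lemma}

The boundary term is controlled by $w$ alone.

\begin{lemma}\label{lem:boundary}
$Z_{\mathrm{bd}}\lesssim\sqrt{nB\kappa Z}+nB\kappa$.
\end{lemma}

Inside each block we apply Lemma~\ref{lem:l2g}, bounding its linear term
through $w$ and its quadratic term through $v$.

\begin{lemma}\label{lem:inside}
$Z_{\mathrm{in}}\le Z/3+C\sqrt{\ell nB\kappa Z}+C\ell^{3/2}B(n+m^{3/2})\kappa$.
\end{lemma}

We combine the last three lemmas and solve for $Z$. This gives
\[
  \frac r2\le Z\lesssim\ell^{3/2}B(n+m^{3/2})\kappa
  \lesssim\ell^{5/2}\Big(\frac{n^2}{m}+n\sqrt m\Big)\kappa ,
\]
which is \eqref{eq:goal} by our choice of $m$.
\end{proof}

\subsection{Remaining Proofs}\label{sec:remaining}

We begin with the construction of the blocks.

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
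To break ties, set $p_i'=(1-\eps)p_i+\eps k/|\Omega|$, where $k$ is the
position of $i$ in a nondecreasing ordering of $p$. The points $p_i'$ lie in
$[0,1]$, are at least $\eps/|\Omega|$ apart, and satisfy $|p_i'-p_i|\le\eps$.

For a half-open dyadic interval $J\subset\reals$, let $3J$ be the closed
interval with the same center and three times the length. Call $J$
\emph{light} if $3J$ contains at most $m$ of the points $p_i'$, and call the
maximal light intervals \emph{cells}. Since $m<|\Omega|$, the cells partition
$\reals$. They have the following three properties.
\begin{itemize}[nosep]
\item Adjacent cells differ in length by a factor of at most two. Indeed, if
$J'$ is adjacent to $J$ and $|J'|\le|J|/4$, then the parent $P$ of $J'$ has
$3P\subseteq3J$, so $P$ is light.
\item If $P$ is the parent of a cell $J$, then $3P$ contains $3J$, has length
$6|J|$, and contains more than $m$ points.
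\item There are $O(n\ell/m)$ cells of length at most one. Indeed, a point
lies in at most four intervals $3P$ of a given length, so there are $O(n/m)$
cells of each length, and every cell has length at least $\eps/(6|\Omega|)$.
\end{itemize}

Let $\rho_i\le\frac14$ be half the length of the cell containing $p_i'$. Let
$(x^\star,g)$ be a saddle point of $\ip{g}{x}$, minimized over the box
$\{x:|x_i-p_i'|\le\rho_i\text{ for all }i\}$ and maximized over the bases of
$G$. Then
\begin{equation}\label{eq:saddle}
  \hat G(x^\star)=\ip{g}{x^\star}=\ip{g}{p'}-\sum_i\rho_i|g_i| .
\end{equation}
Write $L_\theta^\star=L_\theta(x^\star)$. The first equality says that the
nonnegative function $\theta\mapsto G(L_\theta^\star)-g(L_\theta^\star)$ has
integral zero, so $g$ and $G$ agree on every level set of $x^\star$.

Let $J_1,\ldots,J_B$ be the cells that contain a coordinate of $x^\star$,
listed from right to left, and put $V_b=\{i:x_i^\star\in J_b\}$. If
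$i\in V_b$, then $p_i'$ lies in $J_b$ or in an adjacent cell. It follows that
$|J_b|/4\le\rho_i\le|J_b|$ and $p_i'\in3J_b$. Hence $|V_b|\le m$ and
$|J_b|\le1$. Each $A_b$ is a level set of $x^\star$, so (i) holds. The second
property of cells gives (ii) with $\lambda_b=6|J_b|+3\eps$.

For $\theta\in J_b$ we have $A_{b-1}\subseteq L_\theta^\star\subseteq A_b$, and
so $G(A_{b-1})\le G(L_\theta^\star)+\sum_{i\in V_b}|g_i|$. We integrate over
$\theta\in J_b$ and sum over $b$. All the $J_b$ lie in $[-2,3]$, so
\eqref{eq:saddle} gives
\[
  \sum_b|J_b|M_b\le5r+\hat G(x^\star)+8\sum_i\rho_i|g_i|\le8Z',
  \qquad\text{where } Z'=r+\ip{g}{p'}\ge r .
\]
Any base of $G$ has $\sum_i|g_i|\le2(n+1)$, and thus $M_b\lesssim n$. As
$r\ge1/T$, both $|Z-Z'|$ and $3\eps\sum_bM_b$ are at most $r/100$. The first two
claims of (iii) follow.

For the last claim, let $\zeta_b$ be the length of the gap between $J_b$ and
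$J_{b+1}$. Then $d_b\le\lambda_b+\lambda_{b+1}+\zeta_b$, and
$G(A_b)+r\le\min\{M_b,M_{b+1}\}$. Inside the gap we have $L_\theta^\star=A_b$,
so $\sum_b\zeta_b(G(A_b)+r)\le\hat G(x^\star)+5r\le5Z'$.
\end{proof}

The decomposition is a telescoping sum.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Write $y_b=y\cap V_b$ and $\bar y_b=|y_b|/|V_b|$, where $|\cdot|$ is
cardinality. By submodularity and the definition of $F_{y,b}$,
\begin{align*}
  F_y(y\cap A_b)-F_y(y\cap A_{b-1})
  &\ge F_y(A_{b-1}\cup y_b)-F_y(A_{b-1})\\
  &=g(y_b)+F_{y,b}(y_b)-\bar y_b\big(e_y(A_b)-e_y(A_{b-1})\big).
\end{align*}
Summing over $b$ and using $e_y(A_0)=e_y(A_B)=0$,
\[
  F_y(y)\ge g(y)+\sum_{b=1}^BF_{y,b}(y_b)
   -\sum_{b=1}^{B-1}e_y(A_b)(\bar y_b-\bar y_{b+1}).
\]
Now take $y=Y$ and average. The left-hand side becomes $-r$, and $g(Y)$
becomes $\ip{g}{p}$. The $b$th term of the last sum becomes the average of
$\delta_i(A_b)-\delta_j(A_b)$ over $i\in V_b$ and $j\in V_{b+1}$.
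\end{proof}

Next we treat the boundaries.

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
Let $z_b$ be the $b$th term of $Z_{\mathrm{bd}}$. Keeping a single pair in the
definition of $w$ gives $z_b^2\le n\,w(A_b)(d_b+z_b)$. By \eqref{eq:kappa},
\[
  z_b\le\sqrt{n\,w(A_b)\,d_b}+n\,w(A_b)\le\sqrt{n\kappa\,d_b(G(A_b)+r)}+2n\kappa .
\]
Sum over $b$, and use Cauchy--Schwarz and Lemma~\ref{lem:blocks}(iii).
\end{proof}

The last proof is where the local-to-global inequality enters.

\begin{proof}[Proof of Lemma~\ref{lem:inside}]
Fix a block $b$ and let $\beta=200m/M_b$. Draw $x\in\reals^{V_b}$ from the Gibbs
measure of $\beta G_b$, independently of $Y$, and let $\bar x$, $R$ and
$\norm{\cdot}$ refer to this measure. The functions $\beta G_b$ and
$\beta F_{y,b}$ are bounded by $O(n^2T)$, so Lemma~\ref{lem:l2g} applies to them
with $N=(nT)^4$. Write $Y_b=Y\cap V_b$. Dividing by $\beta$ and averaging over
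$Y$,
\begin{equation}\label{eq:block}
\begin{aligned}
  -\E_YF_{Y,b}(Y_b)\le{}&\frac1\beta\sum_{i\in V_b}\bar x_ip_i
  +\E_Y\E_x\big[\hat e_{Y,b}(x)\ip{x-\bar x}{Y_b}\big]\\
  &+C\beta\sqrt m\,\ell\;\E_Y\norm{e_{Y,b}}^2+\frac{C}{N\beta}.
\end{aligned}
\end{equation}
Before bounding these terms, we record two facts. First, for $S\subseteq V_b$,
\begin{equation}\label{eq:cost}
  \max\{G(A_{b-1}\cup S),\,G(A_{b-1}),\,G(A_b)\}+r\le G_b(S)+M_b .
\end{equation}
Second, Lemma~\ref{lem:gibbs}(i) gives $\E\hat G_b(x)\le m/\beta\le M_b$ and
$\E R^2\lesssim\ell$. So for a normalized $h$ and $a_1,a_2\ge0$,
\begin{equation}\label{eq:occupation}
  h^2\le a_1(G_b+M_b)+a_2\quad\Longrightarrow\quad
  \norm{h}^2\lesssim\sqrt\ell\,(a_1M_b+a_2).
\end{equation}

\emph{The first and last terms.} By Lemma~\ref{lem:gibbs}(i) and (iii),
$\sum_i|\bar x_i|\le m$ and $\sum_i\bar x_i=0$. The first term of
\eqref{eq:block} is therefore at most $m\lambda_b/\beta=\lambda_bM_b/200$, and
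its sum over the blocks is at most $Z/4$. The last term sums to
$O(n^2/N)\le r/100$. Together they contribute at most $Z/3$.

\emph{The quadratic term.} By \eqref{eq:kappa} and \eqref{eq:cost},
$\E_Y[e_{Y,b}(S)^2]\lesssim\kappa(G_b(S)+M_b)$. By \eqref{eq:occupation},
$\E_Y\norm{e_{Y,b}}^2\lesssim\sqrt\ell\,\kappa M_b$. The third term of
\eqref{eq:block} is thus $O(\ell^{3/2}m^{3/2}\kappa)$.

\emph{The linear term.} Let $\Pi$ be the map that restricts a vector to $V_b$
and subtracts the mean of the remaining coordinates. For $S\subseteq\Omega$,
let $z$ be the Euclidean distance from the restriction of $\delta(S)$ to
$V_b^+$ to the constant vectors. Then $|\Pi\delta(S)|\le z$. The differences
$|\delta_i(S)-\delta_j(S)|$ over pairs in $V_b^+$ are at most $2z$, and their
squares sum to $|V_b^+|z^2$. Therefore
$w(S)\ge mz^2/(n(\lambda_b+2z))$, and \eqref{eq:kappa} implies
\[
  |\Pi\delta(S)|^2\lesssim\frac{n\kappa}{m}\,\lambda_b\,(G(S)+r)
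  +\Big(\frac{n\kappa}{m}\Big)^2 .
\]
For $S\subseteq V_b$, the vector $\delta^b(S)=\E_Y[e_{Y,b}(S)\,Y_b]$ is a
combination, with coefficients in $[-1,1]$, of the restrictions to $V_b$ of
$\delta(A_{b-1}\cup S)$, $\delta(A_{b-1})$ and $\delta(A_b)$. By
\eqref{eq:cost} and \eqref{eq:occupation}, the normalized function
$h(S)=|\Pi\delta^b(S)|$ satisfies
\[
  \norm{h}^2\lesssim\sqrt\ell\,\Big(\frac{n\kappa}{m}\lambda_bM_b
  +\Big(\frac{n\kappa}{m}\Big)^2\Big).
\]
The second term of \eqref{eq:block} equals
$\E_x\ip{\int\delta^b(L_\theta)\,d\theta}{x-\bar x}$. The integral does not
depend on the component of $x$ along the all-ones vector, so by
Lemma~\ref{lem:gibbs}(iii) we may replace $\delta^b$ by $\Pi\delta^b$. By
Cauchy--Schwarz, the term is at most $\norm{h}\,(\E[R\,|x-\bar x|^2])^{1/2}$.
Lemma~\ref{lem:gibbs}(ii) gives $\E|x-\bar x|^4\lesssim m^2$, and hence
$\E[R\,|x-\bar x|^2]\lesssim m\sqrt\ell$. The term is therefore at most
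$C\sqrt\ell\,(\sqrt{n\kappa\lambda_bM_b}+n\kappa)$. By Cauchy--Schwarz and
Lemma~\ref{lem:blocks}(iii), its sum over the blocks is at most
$C\sqrt\ell\,(\sqrt{nB\kappa Z}+nB\kappa)$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

The adversary draws $Y$ uniformly from $\{0,1\}^n$ and keeps track of the
player's posterior on $Y$. On each round it builds a loss that favors $Y$ but
has very small posterior variance on every cheap set. For this to work, the
posterior has to look like a product measure to all polynomials of degree
two. The adversary enforces this by announcing some extra information about
$Y$.

For a distribution $\alpha$ on $\{0,1\}^n$, let $\mathsf D(\alpha)$ be its
relative entropy with respect to the uniform distribution. Call $\alpha$
\emph{regular} if, for $Y\sim\alpha$ and $z=Y-\E Y$,
\begin{equation}\label{eq:regular}
  \var\ip{a}{z}\le C_1|a|^2\qquad\text{and}\qquad
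  \var(z^\top Az)\le C_1\norm{A}_F^2
\end{equation}
for all vectors $a$ and matrices $A$. Here $C_1$ is a sufficiently large
absolute constant and $\norm{\cdot}_F$ is the Frobenius norm. The next lemma
shows that regularity can be maintained by at most doubling the player's
information.

\begin{lemma}\label{lem:regular}
Suppose that $Y$ is uniform and that one observation is made in each round.
It is possible to announce finitely many bits about $Y$ before each round,
so that the posterior $\alpha_t$ at the start of round $t$ is always regular
and
\[
  \E\,\mathsf D(\alpha_t)\le2\sum_{s<t}I_s .
\]
Here $I_s$ is the mutual information between $Y$ and observation $s$, given
all earlier observations and announcements.
\end{lemma}

Removing correlations by revealing a little information is a known technique
\citep{RT12,Eld20}. The form that we need is proved in
Appendix~\ref{sec:app-regular}.

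\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $m=\lceil n^{2/3}\rceil$ and $\gamma=c_1n^{-1/6}T^{-1/2}$, for a small
absolute constant $c_1$. The observation on round $t$ is the pair
$(X_t,f_t(X_t))$. The adversary makes the announcements of
Lemma~\ref{lem:regular}, which the player is free to ignore. It then chooses a
family of functions $F_y:2^{[n]}\to[-\frac12,\frac12]$ depending only on
$\alpha_t$, draws $\xi$ uniformly from $[0,1]$, and plays
\[
  f_t=\xi+\xi(1-\xi)F_Y .
\]
This loss takes values in $[0,1]$, and its mean over $\xi$ is
$\frac12+\frac16F_Y$. Call the round \emph{active} if
$\mathsf D(\alpha_t)\le n/16$. On inactive rounds we take $F_y=0$.

\paragraph{The losses.}
Consider an active round, and let $p$ be the mean of $\alpha_t$. By
subadditivity of entropy and Pinsker's inequality,
$2\sum_i(p_i-\frac12)^2\le n/16$. Thus at least $n/2$ elements have
$p_i\in[\frac14,\frac34]$. Sort them by $p_i$ and cut them into consecutive
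blocks of size $m$, discarding the remainder. The spreads of $p$ within the
blocks add up to at most $\frac12$. We can therefore keep at least $n/(5m)$
blocks $V_b$, each with spread $O(m/n)=O(m^{-1/2})$. Let $q_b$ and $\bar y_b$
be the averages of $p_i$ and of $y_i$ over $V_b$. With $S_b=S\cap V_b$, define
\[
  F_y(S)=\gamma\sum_b\left[\sum_{i\in S_b}\sum_{j\in V_b\setminus S_b}
  \Big(1+\frac{(y_i-q_b)(y_j-q_b)}{q_b(1-q_b)}\Big)
  -\sqrt m\sum_{i\in S_b}(y_i-\bar y_b)\right].
\]
The weight of the edge $\{i,j\}$ is zero if $y_i\ne y_j$, and otherwise it is
$1/q_b$ or $1/(1-q_b)$. So $F_y$ is a cut function plus a linear function.
Also $|F_y|\lesssim\gamma nm\lesssim c_1$, because $T\ge n^3$.

\paragraph{Mean and variance.}
In this paragraph, expectations are over $Y\sim\alpha_t$. The set $y$ cuts no
edge of positive weight, so $F_y(y)=-\gamma m^{3/2}\sum_b\bar y_b(1-\bar y_b)$.
By \eqref{eq:regular}, $\var(\bar Y_b)\lesssim1/m$, and therefore
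\begin{equation}\label{eq:lb-opt}
  \E F_Y(Y)\le-c\gamma n\sqrt m .
\end{equation}
Now fix $S$. Write $z=Y-p$, $s_b=|S_b|$, $k(S)=\sum_bs_b(m-s_b)$ and
$u_b=\sum_{i\in S_b}(p_i-q_b)$. The corresponding sum over $V_b\setminus S_b$ is
$-u_b$, so $|u_b|\lesssim\min\{s_b,m-s_b\}/\sqrt m$. We can write
\begin{align*}
  \frac{F_Y(S)}{\gamma}=k(S)
  &+\sum_b\frac{\big(z(S_b)+u_b\big)\big(z(V_b\setminus S_b)-u_b\big)}{q_b(1-q_b)}\\
  &-\sqrt m\sum_b\Big(u_b+z(S_b)-\frac{s_b}{m}z(V_b)\Big).
\end{align*}
By \eqref{eq:regular}, each block contributes $O(m)$ to the expectation of the
last two terms. These terms form a polynomial of degree two in $z$, in which
the squared coefficients of the nonconstant monomials from block $b$ add up to
$O(s_b(m-s_b)+mu_b^2)=O(s_b(m-s_b))$. Using \eqref{eq:regular} again,
\begin{equation}\label{eq:lb-var}
  \E F_Y(S)\ge\gamma k(S)-C\gamma n,\qquad
  \var F_Y(S)\lesssim\gamma^2k(S).
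\end{equation}

\paragraph{Regret and information.}
Given the past observations and announcements, $X_t$ is independent of $Y$.
Let $\mathcal R=\E\sum_t(f_t(X_t)-f_t(Y))$. Inactive rounds contribute nothing
to $\mathcal R$. Since $n$ is large, \eqref{eq:lb-opt} and \eqref{eq:lb-var}
give
\begin{equation}\label{eq:lb-regret}
  \mathcal R\ge c\gamma\;\E\sum_{t\text{ active}}\big(k(X_t)+n^{4/3}\big).
\end{equation}
For $|a|\le\frac12$, the random variable $\xi+\xi(1-\xi)a$ has density
$o\mapsto((1+a)^2-4ao)^{-1/2}$ on $[0,1]$. This density is at least $\frac23$ and
is $O(1)$-Lipschitz in $a$. So the relative entropy between the laws for $a$
and $a'$ is $O((a-a')^2)$. Taking $a=F_Y(X_t)$ and $a'$ equal to its posterior
mean, we see from \eqref{eq:lb-var} and \eqref{eq:lb-regret} that
$\sum_tI_t\lesssim\gamma\mathcal R$. By Lemma~\ref{lem:regular},
$\E\,\mathsf D(\alpha_t)\le C\gamma\mathcal R$ for every $t$.

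If $C\gamma\mathcal R\le n/32$, then every round is active with probability at
least $\frac12$, and \eqref{eq:lb-regret} gives
$\mathcal R\gtrsim\gamma n^{4/3}T$. In either case,
\[
  \mathcal R\gtrsim\min\{n/\gamma,\;\gamma n^{4/3}T\}\gtrsim n^{7/6}\sqrt T .
\]
Finally, fix a value $y$ of $Y$ for which the conditional expected regret is
at least $\mathcal R$. This defines an adversary against which
\eqref{eq:regret} is at least $\mathcal R$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:conc}

We have shown that the minimax regret of bandit submodular minimization is
$\tTheta(n^{7/6}\sqrt T)$ for $T\ge n^3$, and that cut functions with affine
terms are already the hardest case up to logarithms. Our player is obtained
by solving a very large finite game. The most immediate question is whether
the same regret can be reached in polynomial time, where the best known bound
remains $\tO(n^{3/2}\sqrt T)$.

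A second question concerns weaker adversaries. The lower bound rebuilds its
blocks on every round from the current posterior, and we do not know whether
losses fixed in advance allow regret $\tO(n\sqrt T)$. The same question arises
for minimizing one submodular function from noisy values in $[0,1]$. Our
player needs only unbiased bits, so returning one of her $T$ queries at random
gives expected error $\tO(n^{7/6}/\sqrt T)$. This narrows the gap between the
bounds $O(n^{3/2}/\sqrt T)$ and $\Omega(n/\sqrt T)$ of \citet{Ito19}, but does
not close it.

Lastly, our upper bound controls the regret \eqref{eq:regret}, in which the
maximum is outside the expectation. Against an adaptive adversary one may also
compete with the best set for the realized losses, as \citet{BJLR26} do with
high probability. Our lower bound applies to that notion as well. Extending
the upper bound to it would require a further argument.

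\appendix

\section{Proof of Theorem~\ref{thm:minimax}}\label{sec:app-minimax}

The submodular functions with values in $[0,1]$ form a polytope. Suppose that
an adversary replaces each $f_t$ by a random vertex of this polytope with mean
$f_t$. Against a player who sees only the bits $O_t$, this changes neither the
law of the actions and bits nor any expected loss. So we may restrict the
adversary to vertices.

The game is now finite. A pure strategy of the player maps strings of bits to
sets. A pure strategy of her opponent consists of a comparator $y$ and a map
from sequences of sets to vertices. The payoff is
$\E\sum_t(f_t(X_t)-f_t(y))$, with the expectation over the bits. Mixed
strategies of the opponent are finitely supported priors, and by assumption
each of them has a response with payoff at most $R$. By von Neumann's theorem,
a single mixed strategy of the player has payoff at most $R$ against every
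comparator and every adversary. \qed

\section{The Information Budget}\label{sec:app-budget}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Given the history, $X_t$ is independent of $(Y,f_t)$. Suppose that $X_t=S$.
Then $O_t$ has mean $\bar f(S)$, and given $Y=y$ it has mean $\bar f(S)-e_y(S)$.
By Pinsker's inequality, the mutual information between $O_t$ and $Y$ is at
least $2v(S)$. The chain rule gives $\E\sum_tv(X_t)\le\frac12n\log2$.

For $w$, let $\phi$ satisfy $\phi(0)=\phi'(0)=0$ and $\phi''(s)=1/(|s|+\eps)$,
and define
\[
  \Gamma(p)=\frac1n\sum_{\{i,j\}\subseteq\Omega}\phi(p_i-p_j).
\]
This function is convex, and $0\le\Gamma\lesssim n\ell$ on $[0,1]^\Omega$.
Write $\delta=\delta(S)$. If $\bar f(S)\in\{0,1\}$, then $\delta=0$ and the
posterior does not move. Otherwise, by Bayes' rule, the new vector of
marginals $p^+$ equals $p-\delta/\bar f(S)$ if $O_t=1$, and equals
$p+\delta/(1-\bar f(S))$ if $O_t=0$. The mean of $p^+$ is $p$, and the points
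$p\pm\delta$ lie between its two values. By convexity and Taylor's theorem,
\[
  \E\,\Gamma(p^+)-\Gamma(p)
  \ge\frac{\Gamma(p+\delta)+\Gamma(p-\delta)}2-\Gamma(p)\ge\frac{w(S)}2 .
\]
Summing over the rounds gives $\E\sum_tw(X_t)\lesssim n\ell$.
\end{proof}

\section{Properties of the Gibbs Measure}\label{sec:app-gibbs}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
For an integer $k\ge1$, let $x'$ have coordinates $x_i^{2k-1}$. The vectors $x$
and $x'$ are ordered in the same way, and $\hat G$ is linear on each cone of
equally ordered vectors. So $\ip{\nabla\hat G(x)}{x'}=\hat G(x')\ge0$ almost
surely. Integration by parts gives
\[
  (2k-1)\sum_i\E x_i^{2k-2}=\E\hat G(x')+\sum_i\E x_i^{2k}.
\]
The case $k=1$ is the first claim of (i). By induction,
$\sum_i\E x_i^{2k}\le m\,(2k-1)!!$, and summing the exponential series gives the
second claim.

For (ii), the Hessian of $z\mapsto\log\E\exp\ip{x}{z}$ is the covariance matrix
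of a density of the form $\exp(-\varphi(x)-|x|^2/2)$ with $\varphi$ convex. By
the inequality of \citet{BL76}, such a covariance matrix is at most the
identity.

Claim (iii) holds because $\hat G$ is unchanged when the same number is added to
all coordinates.

For (iv), consider the event $L_\theta=S$, which is a product set. On this
event, the path $(L_s)_{s\ge\theta}$ is determined by $(x_i)_{i\in S}$, and the
path $(L_s)_{s\le\theta}$ is determined by $(x_i)_{i\notin S}$. Splitting the
integral that defines $\hat G$ at $\theta$ shows that the density factorizes
over these two groups of coordinates. So the two paths are conditionally
independent.
\end{proof}

\section{Keeping the Posterior Regular}\label{sec:app-regular}

Here we prove Lemma~\ref{lem:regular}. For a distribution $\alpha$, let $u$ and
$\Sigma$ be the mean and covariance of the sign vector $s=2Y-1$, and define
\[
  \Phi(\alpha)=|u|^2-\log\det\frac{I+\Sigma}{2}.
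\]
This potential vanishes at the uniform distribution. It is convex, since
$\Sigma$ is concave in $\alpha$ for the semidefinite order and $-\log\det$ is
convex and decreasing.

\begin{lemma}\label{lem:potential}
There is an absolute constant $C_0$ such that
$\Phi(\alpha)\le C_0\mathsf D(\alpha)$ for all $\alpha$.
\end{lemma}

\begin{proof}
By subadditivity of entropy and Pinsker's inequality,
$|u|^2\le2\mathsf D(\alpha)$. Let $\nu_k\ge-1$ be the eigenvalues of $\Sigma-I$,
and let $\Delta=\sum_k\min\{\nu_k^2,|\nu_k|\}$. As $\sum_k\nu_k=-|u|^2$,
\[
  \Phi(\alpha)=\tfrac32|u|^2+\sum_k\Big(\frac{\nu_k}2-\log\Big(1+\frac{\nu_k}2\Big)\Big)
  \le\tfrac32|u|^2+\Delta .
\]
Form $A$ from $\Sigma-I$ by clipping the eigenvalues to $[-1,1]$. Then
$\norm{A}_F^2\le\Delta$ and
$\E_\alpha[s^\top As]-\tr A=\Delta+u^\top Au\ge\Delta-|u|^2$. For uniform signs,
the moment generating function form of the Hanson--Wright inequality
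\citep{RV13} states that
$\log\E\exp(\eta(s^\top As-\tr A))\le C\eta^2\norm{A}_F^2$ whenever
$0\le\eta\norm{A}_{\mathrm{op}}\le c$. The variational formula for relative
entropy now gives $\eta(\Delta-|u|^2)\le\mathsf D(\alpha)+C\eta^2\Delta$. With
$\eta$ a small constant, we get $\Delta\lesssim\mathsf D(\alpha)$.
\end{proof}

Let $\mathsf h$ be the binary entropy function. Call an event $E$ with
$0<\alpha(E)<1$ \emph{profitable} if revealing whether $Y\in E$ increases the
expectation of $\Phi$ by more than $2C_0\mathsf h(\alpha(E))$.

\begin{lemma}\label{lem:stable}
A distribution with no profitable event is regular.
\end{lemma}

\begin{proof}
Fix $E$ with $0<\alpha(E)<1$. Let $u',\Sigma'$ be the random mean and covariance
after revealing whether $Y\in E$, and put
$Q'=(I+\Sigma)^{-1/2}(\Sigma'-\Sigma)(I+\Sigma)^{-1/2}$. Since
$\E\Sigma'\preceq\Sigma$, we have $\E\,\tr Q'\le0$. The expected increase of
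$\Phi$ is therefore at least
\[
  \E\big[\,|u'-u|^2+\big(\tr Q'-\log\det(I+Q')\big)\big].
\]
Both summands are nonnegative. Let $u_E,\Sigma_E,Q_E$ be the values of
$u',\Sigma',Q'$ on $E$, and let $\Lambda_E=1+\log(1/\alpha(E))$. Since
$\mathsf h(\alpha(E))\le\alpha(E)\Lambda_E$ and $E$ is not profitable,
\begin{equation}\label{eq:stable}
  |u_E-u|^2\lesssim\Lambda_E,\qquad
  \tr Q_E-\log\det(I+Q_E)\lesssim\Lambda_E .
\end{equation}

We use the following observation. If a random variable $X$ satisfies
$|\E[X\mid E]-\E X|\le K\Lambda_E$ for all $E$, then $\var X\lesssim K^2$.
Indeed, the choice $E=\{\pm(X-\E X)\ge t\}$ shows that this event has probability
at most $\exp(1-t/K)$.

Applied to linear functions, the observation and \eqref{eq:stable} give the
first half of \eqref{eq:regular}. In particular $\Sigma\preceq CI$. Next,
$q-\log(1+q)\gtrsim\min\{q^2,|q|\}$ for $q>-1$, so \eqref{eq:stable} implies
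$\norm{Q_E}_F\lesssim\Lambda_E$, and hence
$\norm{\Sigma_E-\Sigma}_F\lesssim\Lambda_E$. It follows that
\[
  \E\big[(s-u)(s-u)^\top\mid E\big]-\Sigma=\Sigma_E-\Sigma+(u_E-u)(u_E-u)^\top
\]
has Frobenius norm $O(\Lambda_E)$. Applying the observation to
$(s-u)^\top A(s-u)$ gives the second half of \eqref{eq:regular}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Before each round, as long as the posterior has a profitable event, choose the
first such event in a fixed order and announce whether $Y$ belongs to it. Each
announcement shrinks the support, so the process stops. By
Lemma~\ref{lem:stable}, it stops at a regular distribution.

Let $I^+$ be the expected sum of $\mathsf h(\alpha(E))$ over all announcements
made up to the start of round $t$. By the chain rule,
$\E\,\mathsf D(\alpha_t)=I^++\sum_{s<t}I_s$. Observations cannot decrease the
expectation of the convex function $\Phi$, so $\E\,\Phi(\alpha_t)\ge2C_0I^+$. By
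Lemma~\ref{lem:potential}, $I^+\le\frac12\E\,\mathsf D(\alpha_t)$, and the claim
follows.
\end{proof}

\end{document}
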